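\documentclass[10pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\en}[1]{\lVert #1\rVert_{\ell_2}}
\newcommand{\mx}[1]{\lVert #1\rVert_{\max}}

\title{\LARGE Simultaneous structures in convex signal recovery -- the lower bound from one projection and one ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal with several structures is often reconstructed from linear measurements by minimizing a combination of norms, one for each structure. Kliesch, Szarek and Jung proved a lower bound on the number of Gaussian measurements that this requires, even for the optimally weighted maximum of the norms. Their proof rests on subdifferential calculus and conic integral geometry.

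Here, we give a short proof that needs neither. We compare the signal with its orthogonal projection onto the span of the measurement vectors, and we bound the probability that the signal wins this comparison by the volume of an ellipsoid. The resulting estimate is slightly stronger than the original one.
\end{abstract}

\section{Introduction}

Compressed sensing recovers structured signals from few linear observations, typically by minimizing a norm adapted to the structure \cite{FR}. Some signals, such as sparse matrices of low rank, have several structures at once. One might expect a combination of the corresponding norms to need far fewer observations than any one of them. A series of lower bounds \cite{OJFEH,MHWG,KSJ} shows that in the standard examples it does not. This note gives an elementary reason.

\subsection{Problem statement}

Let $V\cong\RR^d$ be a Euclidean space with norm $\en{\cdot}$ and let $0\neq x_0\in V$ be a fixed \emph{signal}. The \emph{measurement map} $\A:V\to\RR^m$, $m\geq1$, has components $\A(x)_j=\langle a_j,x\rangle$, where $a_1,\dots,a_m$ are independent standard Gaussian vectors in $V$. For $i\in[k]\coloneqq\{1,\dots,k\}$ we are given a norm $\norm{\cdot}_{(i)}$ and a constant $L_i$ with
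\begin{equation}\label{eq:lip}
  \norm{x}_{(i)}\leq L_i\en{x}\qquad\text{for all }x\in V.
\end{equation}
The reconstruction by the \emph{optimally weighted maximum} of these norms is the program
\begin{equation}\label{eq:program}
  \min\ \mx{x}\quad\text{subject to }\A(x)=\A(x_0),
  \qquad\text{where}\quad
  \mx{x}\coloneqq\max_{i\in[k]}\frac{\norm{x}_{(i)}}{\norm{x_0}_{(i)}}.
\end{equation}
Set
\begin{equation}\label{eq:K}
  K\coloneqq\min_{i\in[k]}\frac{d\,\norm{x_0}_{(i)}^2}{L_i^2\,\en{x_0}^2}
  \qquad\text{and}\qquad
  \kappa\coloneqq K-2 .
\end{equation}
The main theorem of Kliesch, Szarek and Jung \cite[Theorem~5]{KSJ} states that, for all $m\leq\kappa$,
\begin{equation}\label{eq:KSJ}
  \PP\bigl[x_0\text{ is the unique minimizer of \eqref{eq:program}}\bigr]
  \leq 4\exp\Bigl(-\frac{(\kappa-m)^2}{8\kappa}\Bigr).
\end{equation}
Our aim is to prove \eqref{eq:KSJ} from first principles.

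\subsection{Related work}

The proof in \cite{KSJ} extends the one of Mu et al.~\cite[Theorem~5]{MHWG}, who treated weighted sums in terms of the same parameter $K$. The subdifferential of the regularizer is placed inside a circular cone, the statistical dimension of that cone is estimated, and polarity transfers the estimate to the descent cone. The probability bound then comes from the phase transition theory of Amelunxen et al.~\cite{ALMT}, which is built on the conic kinematic formula and the concentration of intrinsic volumes. A variant of this last step can be derived from Gordon's comparison inequality instead \cite[Remark~2.9]{ALMT}.

The phenomenon was discovered by Oymak et al.~\cite{OJFEH}, whose argument is the most elementary one we know of and the closest to ours. They show that recovery fails if every subgradient at $x_0$ has correlation with $x_0$ larger than $\en{\A(x_0)}/(\sigma\en{x_0})$, where $\sigma$ is the smallest of the $m$ singular values of $\A$, and that these correlations are at least $\sqrt{K/d}$ \cite[Theorem~3.1 and Proposition~3.1]{OJFEH}. They also interpret this number through the Euclidean inradius of the norm ball \cite[Figure~2]{OJFEH}. Their framework covers other measurement ensembles and cone constraints. However, their Gaussian result \cite[Theorem~3.2]{OJFEH} requires $m\leq K/100$, so it does not give \eqref{eq:KSJ}. Proposition~\ref{prop:proj} below is a primal counterpart of their criterion. It uses the length of the projection of $x_0$ onto the span of the $a_j$, for which $\en{\A(x_0)}/\sigma$ is only an upper bound.

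Tail bounds for the length of a random projection are classical, and the statement of Proposition~\ref{prop:tail} is not new. The intermediate bound in its proof was obtained by Dasgupta and Gupta \cite[Lemma~2.2]{DG} from Gaussian moment generating functions. We get it by enclosing a spherical sector in a body of known volume, an idea taken from the standard estimate for spherical caps \cite{Ball,Tkocz}.

\subsection{Contributions and outline}

Our contribution is the observation that a single explicit feasible point, the same for all regularizers, yields \eqref{eq:KSJ} at full strength. The complete proof consists of Propositions~\ref{prop:proj} and~\ref{prop:tail} and Theorem~\ref{thm:main} in Section~\ref{sec:lower}. It uses the rotation invariance of the Gaussian distribution, the volume of an ellipsoid and the inequality $z\leq\e^{z-1}$, and it invokes no result from the works above. It also removes the prefactor $4$, the shift by $2$ and the requirement that the minimizer be unique.

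The rest of the note is not needed for the proof. Section~\ref{sec:sharp} shows that nothing is lost in the worst case by testing only one point. Sections~\ref{sec:matrices} and~\ref{sec:tensors} spell out the bound for the two examples considered in \cite{KSJ}.

\section{Lower bounds for recovery with combined regularizers}
\label{sec:lower}

\subsection{Setting and preliminaries}

We denote by $P$ the orthogonal projection onto the span of $a_1,\dots,a_m$. For $m\leq d$ it has rank $m$ almost surely. For every orthogonal map $U$, the projection $UPU^{T}$ has the same distribution as $P$, since the vectors $Ua_j$ are again independent and standard Gaussian. The Euclidean unit ball of $V$ is denoted by $B$. Note that $0<K\leq d$ by \eqref{eq:lip}.

\subsection{A competitor for the signal}

We test $x_0$ against $Px_0$, the solution of the measurement equations with the smallest Euclidean norm.

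\begin{proposition}[Recovery requires a long projection]\label{prop:proj}
If $x_0$ is a minimizer of \eqref{eq:program}, then $\en{Px_0}^2\geq\frac Kd\en{x_0}^2$.
\end{proposition}

\begin{proof}
The point $Px_0$ is feasible, because $x_0-Px_0$ is orthogonal to every $a_j$. By \eqref{eq:lip} and \eqref{eq:K},
\begin{equation}\label{eq:compare}
  \mx{Px_0}\leq\max_{i\in[k]}\frac{L_i\en{Px_0}}{\norm{x_0}_{(i)}}
  =\sqrt{\frac dK}\;\frac{\en{Px_0}}{\en{x_0}} .
\end{equation}
If $x_0$ is a minimizer, the left hand side is at least $\mx{x_0}=1$.
\end{proof}

\subsection{The lower bound}

It remains to see that a long projection is unlikely.

\begin{proposition}[Length of a random projection, cf.~\cite{DG}]\label{prop:tail}
For all real $t$ with $m\leq t\leq d$,
\begin{equation}\label{eq:tail}
  \PP\Bigl[\en{Px_0}^2\geq\frac td\en{x_0}^2\Bigr]
  \leq\exp\Bigl(-\frac{(\sqrt t-\sqrt m)^2}{2}\Bigr).
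\end{equation}
\end{proposition}

\begin{proof}
We may assume $m<t<d$: the case $t=m$ is trivial, and the case $t=d>m$ follows by letting $t\uparrow d$, as the probability is non-increasing in $t$.

By rotation invariance, the probability is the same for all $x_0\neq0$. So we may replace $x_0$ by a uniformly random point of $B$, independent of $P$. Conditioning on $P$, we see that it suffices to bound $\vol(S)/\vol(B)$, where
\[
  S\coloneqq\Bigl\{x\in B:\ \en{Px}^2\geq\frac td\en{x}^2\Bigr\}
\]
and $P$ is now a fixed orthogonal projection of rank $m$. Put
\[
  \alpha\coloneqq\sqrt{\frac tm}>1
  \qquad\text{and}\qquad
  \beta\coloneqq\sqrt{\frac{d-t}{d-m}}<1 .
\]
Let $x\in S$. In the decomposition $\en{x}^2=\en{Px}^2+\en{x-Px}^2$ the first term makes up at least a fraction $t/d$ of the total. Since $\alpha^{-2}<\beta^{-2}$, it follows that
\[
  \frac{\en{Px}^2}{\alpha^2}+\frac{\en{x-Px}^2}{\beta^2}
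  \leq\Bigl(\frac{t}{d\alpha^2}+\frac{d-t}{d\beta^2}\Bigr)\en{x}^2
  =\Bigl(\frac md+\frac{d-m}{d}\Bigr)\en{x}^2\leq1 .
\]
Hence $S$ lies in an ellipsoid with $m$ semi-axes of length $\alpha$ and $d-m$ semi-axes of length $\beta$. Using $z\leq\e^{z-1}$ for $z=\alpha$ and for $z=\beta^2$, we obtain
\[
  \frac{\vol(S)}{\vol(B)}
  \leq\alpha^m\beta^{d-m}
  \leq\e^{\sqrt{tm}-m}\,\e^{(m-t)/2}
  =\e^{-(\sqrt t-\sqrt m)^2/2}. \qedhere
\]
\end{proof}

Together, the two propositions give the following strengthening of \eqref{eq:KSJ}.

\begin{theorem}[Lower bound]\label{thm:main}
Let $\norm{\cdot}_{(i)}$, $i\in[k]$, be norms on $V\cong\RR^d$ satisfying \eqref{eq:lip}, let $0\neq x_0\in V$, and define $K$ and $\kappa$ by \eqref{eq:K}. Let $p$ be the probability that $x_0$ is a minimizer of \eqref{eq:program}, unique or not. Then
\begin{equation}\label{eq:main}
  p\leq\exp\Bigl(-\frac{(\sqrt K-\sqrt m)^2}{2}\Bigr)\qquad\text{for all }m\leq K .
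\end{equation}
In particular,
\begin{equation}\label{eq:main2}
  p\leq\exp\Bigl(-\frac{(\kappa-m)^2}{8\kappa}\Bigr)\qquad\text{for all }m\leq\kappa .
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:proj} and Proposition~\ref{prop:tail} with $t=K$ give \eqref{eq:main}. This implies \eqref{eq:main2}, because for $m\leq\kappa$
\[
  \sqrt K-\sqrt m\geq\sqrt\kappa-\sqrt m
  =\frac{\kappa-m}{\sqrt\kappa+\sqrt m}
  \geq\frac{\kappa-m}{2\sqrt\kappa}\geq0 . \qedhere
\]
\end{proof}

The same argument covers other combinations of the norms. If $\en{Px_0}^2<\frac Kd\en{x_0}^2$, then \eqref{eq:compare} gives $\norm{Px_0}_{(i)}<\norm{x_0}_{(i)}$ for every $i$. So, outside one event whose probability is bounded as in \eqref{eq:main}, all weighted sums and maxima with non-negative weights (not all zero) fail together. The weights may therefore depend on $\A$ as well as on $x_0$.

\subsection{Tightness of the comparison}
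\label{sec:sharp}

If nothing but $K$ is known about the norms, Proposition~\ref{prop:proj} cannot be improved. The example is a norm modeled on the circular cones of \cite{MHWG}.

\begin{proposition}[An extremal norm]\label{prop:sharp}
Let $\en{x_0}=1$ and $0<\theta<\pi/2$, and define a norm on $V$ by
\[
  \norm{sx_0+w}_{(1)}\coloneqq|s|\cos\theta+\en{w}\sin\theta
  \qquad(s\in\RR,\ w\perp x_0).
\]
It satisfies \eqref{eq:lip} with $L_1=1$, so that $K=d\cos^2\theta$ for $k=1$. If $\en{Px_0}^2>K/d$, then $x_0$ is the unique minimizer of \eqref{eq:program}.
\end{proposition}

\begin{proof}
The Cauchy--Schwarz inequality gives \eqref{eq:lip}. Suppose that $\en{Px_0}>\cos\theta$, i.e., $\en{x_0-Px_0}<\sin\theta$. Let $h=sx_0+w$, with $w\perp x_0$, be a non-zero vector in the kernel of $\A$. Since $h\perp Px_0$, we have $|s|=|\langle h,x_0-Px_0\rangle|<\en{h}\sin\theta$, and therefore $\en{w}>\en{h}\cos\theta$. Hence
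\[
  \norm{x_0+h}_{(1)}-\norm{x_0}_{(1)}\geq\en{w}\sin\theta-|s|\cos\theta>0 . \qedhere
\]
\end{proof}

For $m<d$ the ratio $Z\coloneqq\en{Px_0}^2/\en{x_0}^2$ has the beta distribution with parameters $m/2$ and $(d-m)/2$, which has no atoms. By Propositions~\ref{prop:proj} and~\ref{prop:sharp}, the largest possible success probability for given $d$, $m<d$ and $K<d$ is thus exactly $\PP[Z\geq K/d]$.

\section{Simultaneously sparse and low-rank matrices}
\label{sec:matrices}

Let $V=\RR^{n_1\times n_2}$ with the Frobenius norm $\en{\cdot}$. We write $\norm{\cdot}_{\ell_1}$ for the entrywise $\ell_1$-norm and $\norm{\cdot}_1$ for the nuclear norm. The \emph{effective sparsity} and the \emph{effective rank} of $X\neq0$ are
\[
  s^\eff(X)\coloneqq\frac{\norm{X}_{\ell_1}^2}{\en{X}^2}
  \qquad\text{and}\qquad
  \rank^\eff(X)\coloneqq\frac{\norm{X}_1^2}{\en{X}^2}.
\]

\begin{corollary}[Sparse and low-rank matrices]
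For a signal $X_0\neq0$ and the two norms $\norm{\cdot}_{\ell_1}$ and $\norm{\cdot}_1$, the bound \eqref{eq:main} holds with
\[
  K=\min\bigl\{s^\eff(X_0),\ \bar n\rank^\eff(X_0)\bigr\},
  \qquad \bar n\coloneqq\max\{n_1,n_2\}.
\]
\end{corollary}

\begin{proof}
By the Cauchy--Schwarz inequality, \eqref{eq:lip} holds with the constants $\sqrt{n_1n_2}$ and $\sqrt{\min\{n_1,n_2\}}$, respectively. Insert these and $d=n_1n_2$ into \eqref{eq:K}.
\end{proof}

Suppose that $X_0$ consists of $r$ all-ones blocks of size $s_1\times s_2$ in disjoint rows and columns, and is zero elsewhere. Then $\kappa=r\min\{s_1s_2,\bar n\}-2$, which is the threshold in \cite[Corollary~8]{KSJ}. That corollary is worded in terms of upper bounds on rank and sparsity. For a general $X_0$, both \eqref{eq:KSJ} and \eqref{eq:main} call for the effective quantities, which can be smaller.

\section{Low-rank tensors}
\label{sec:tensors}

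Let $V=\RR^{n_1\times\dots\times n_N}$. For $b\subset[N]$ put $n_b\coloneqq\prod_{j\in b}n_j$, and let $X^{(b)}$ be the $n_b\times n_{b^c}$ matrix obtained from a tensor $X$ by using the indices in $b$ as row index. Consider the norms $X\mapsto\norm{X^{(b)}}_1$ for $b$ in a non-empty family $\mathcal B$. They satisfy \eqref{eq:lip} with $L_b=\sqrt{\min\{n_b,n_{b^c}\}}$, and $d=n_bn_{b^c}$. Hence, for a signal $X_0\neq0$, the bound \eqref{eq:main} holds with
\[
  K=\min_{b\in\mathcal B}\ \max\{n_b,n_{b^c}\}\,\rank^\eff\bigl(X_0^{(b)}\bigr).
\]
For a product tensor with all $n_j=n$, the single-index matricizations give $K=n^{N-1}$, as in \cite{MHWG}. For $N=4$ the three balanced matricizations give $K=n^2$, as in \cite{KSJ}.

\section{Conclusion and outlook}

The lower bound of \cite{KSJ} has a concrete witness. Projecting the signal onto the span of the measurement vectors preserves the measurements and shrinks the Euclidean length by a factor of about $\sqrt{m/d}$. As soon as the factor is below $\sqrt{K/d}$, the projection is smaller than the signal in all of the given norms.

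The argument uses the norms only through $K$. It therefore does not locate the phase transition of a specific regularizer, and it misses, for instance, the logarithmic factor in sparse recovery. For such questions the statistical dimension remains the appropriate tool. On the other hand, Proposition~\ref{prop:proj} is deterministic and uses no convexity. It can be applied to quasi-norms satisfying \eqref{eq:lip}, and to any measurement ensemble for which $\en{Px_0}$ can be estimated.

\end{document}
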